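\documentclass[11pt]{article}
\usepackage[margin=1.1in,a4paper]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\OT}{\mathrm{OT}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Uu}{\mathcal{U}}
\newcommand{\Kk}{\mathcal{K}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{Annealed Sinkhorn and Kantorovich Potentials:\\ selection, relaxation error and phase transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Annealed Sinkhorn solves optimal transport (OT) by running Sinkhorn's algorithm with an increasing inverse temperature $\beta_t$. We ask which Kantorovich potential it computes when there are several, as in a generic assignment problem. One might expect the limit of the entropic potentials, but the answer is in general different. For any continuous cost on compact spaces, if the entropic error is negligible compared to $\beta_t/t$, the dual iterates converge uniformly to the Kantorovich potential $u^\circ$ of \emph{minimal variance}. This potential also determines the exact relaxation error: for regular schedules, the first marginal of the iterates is $(1-\alpha_tu^\circ)p+o(\alpha_t)$, where $p$ is the prescribed marginal and $\alpha_t=\beta_t-\beta_{t-1}$. It follows that these marginals track the regularization path to first order, which had been observed numerically. On finite problems we give a convergence rate, and we show that a phase transition occurs at $\beta_t=\Theta(\log t)$, where the limit moves along an explicit path from $u^\circ$ to the entropic limit. For a distance cost on the circle, the transition occurs at $\beta_t=\Theta(\sqrt t)$.
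\end{abstract}

\section{Introduction}
Let $p,q$ be probability measures with full support on compact metric spaces $X,Y$, and let $c\in C(X\times Y)$ be a cost. Denoting by $\Gamma(p,q)$ the set of transport plans, the optimal transport (OT) problem and its dual read
\begin{equation}\label{eq:OT}
\OT(p,q)\coloneqq\min_{\gamma\in\Gamma(p,q)}\int c\,d\gamma=\max_{u\in C(X)}\int u\,dp+\int\min_{x}\big(c(x,y)-u(x)\big)\,dq(y).
\end{equation}
The maximizers are the \emph{Kantorovich potentials}. They serve as prices in matching problems and as subgradients of $\OT(\cdot,q)$. We write $\Uu$ for the set of those which are \emph{centered}, i.e.\ $\int u\,dp=0$. This compact convex set is often large. For two uniform measures on $n$ points and a generic cost, the optimal plan is unique but $\Uu$ has the full dimension $n-1$.

\paragraph{Entropic selection}
Adding the penalty $\beta^{-1}\KL(\gamma|p\otimes q)$ to~\eqref{eq:OT} yields a unique plan $\pi^*_\beta$ and a unique centered potential $u^*_\beta$. On finite spaces, $u^*_\beta$ converges as $\beta\to\infty$ to a particular point $u^*\in\Uu$, the centroid of~\cite{CSM}. In general its accumulation points belong to $\Uu$, which gives convergence when $\Uu$ is a singleton~\cite{NW}. Selection on infinite spaces is delicate, since even the plans $\pi^*_\beta$ may fail to converge~\cite{Gwozdz}.

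\paragraph{Annealed Sinkhorn}
Let $\bar c\coloneqq c-\OT(p,q)$. For $f\in C(X)$ and $\beta>0$, consider the plan with second marginal $q$ given by
\[
\pi[f,\beta]\coloneqq\frac{e^{f(x)-\beta\bar c(x,y)}}{Z(y)}\,p\otimes q,\qquad Z(y)\coloneqq\int e^{f(x)-\beta\bar c(x,y)}dp(x).
\]
The constant $\OT(p,q)$ cancels in this formula and is only there to shorten later ones. Given $f_1\in C(X)$ and a schedule $(\beta_t)_{t\ge0}$, Annealed Sinkhorn is the recursion
\begin{equation}\label{eq:AS}
\pi_t=\pi[f_t,\beta_t],\qquad f_{t+1}=f_t-\log\frac{dp_t}{dp},\qquad u_t\coloneqq\frac{f_t}{\beta_t},
\end{equation}
where $p_t$ is the first marginal of $\pi_t$. On finite spaces this is~\cite[Alg.~1]{Chizat}, whose scaling vector is $a_t=e^{f_t}p$.

Convergence of the plans was obtained in~\cite{Sharify} for certain logarithmic schedules. Chizat~\cite{Chizat} proved that a concave schedule solves OT exactly when $\beta_t\to\infty$ and $\alpha_t\coloneqq\beta_t-\beta_{t-1}\to0$. He also introduced a proxy for the iterates, the \emph{regularization path}, whose first marginal is at distance $\Theta(\alpha_t)$ from $p$. Balancing this \emph{relaxation error} against the entropic one leads to the schedule $\beta_t=\Theta(\sqrt t)$. For the iterates themselves, the marginal bound in that work is $O(\sqrt{\alpha_t})$ for polynomial schedules, and $(u_t)$ is shown to converge when $\Uu$ is a singleton~\cite[Prop.~4.1]{Chizat}. This assumption excludes generic assignment problems, such as the point clouds used in its experiments.

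More recently, \cite{LB} proved convergence of the plans and of the dual values for a variant that preserves $u_t$ rather than $f_t$ across temperatures, and~\cite{CS} studied a variant with momentum. At a fixed small temperature, the dual iterates of Sinkhorn's algorithm are described in~\cite{Berman} for smooth problems and in~\cite{Wang} for finite ones. To our knowledge, whether $(u_t)$ converges without uniqueness, and to what, has not been considered.

\paragraph{Contributions}
The answer involves the Kantorovich potential of minimal variance,
\[
u^\circ\coloneqq\operatorname*{arg\,min}_{u\in\Uu}\int u^2dp,\qquad\sigma^2\coloneqq\int(u^\circ)^2dp.
\]
\begin{itemize}
\item In Section~\ref{sec:selection}, we prove that $u_t\to u^\circ$ when the relaxation error dominates the entropic error (Thm.~\ref{thm:selection}). The proof rests on a selection criterion (Prop.~\ref{prop:criterion}) which also applies to slower schedules.
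\item In Section~\ref{sec:relaxation}, we compute the relaxation error of the iterates with its exact constant, and we show that it agrees to first order with that of the regularization path (Thm.~\ref{thm:relaxation}). This covers every finite problem and every schedule $\beta_0(1+t)^\kappa$ with $0<\kappa<1$.
\item In Section~\ref{sec:finite}, we give a convergence rate for $(u_t)$ on finite problems, uniform over the cost (Thm.~\ref{thm:rate}). We then identify the limit for logarithmic and slower schedules (Thm.~\ref{thm:log}).
\item In Section~\ref{sec:circle}, we solve a continuous example where the transition takes place at $\beta_t=\beta_0\sqrt{1+t}$ and the limit depends on $\beta_0$ (Thm.~\ref{thm:circle}). The hypothesis of Thm.~\ref{thm:selection} is therefore sharp in both settings.
\end{itemize}

\subsection{Notation}
Rescaling $c$ amounts to rescaling the schedule, so we assume $\max c-\min c\le1$. We write $\langle f\rangle=\int f\,dp$, $\langle f,g\rangle=\int fg\,dp$ and $\|f\|^2=\langle f,f\rangle$. The total variation norm of a measure is $\|\cdot\|_1$. The set of plans with second marginal $q$ is $\Gamma(\ast,q)$, and $\gamma_X$ is the first marginal of $\gamma$. The convex indicator of a set $\mathcal A$ is $\iota_{\mathcal A}$. Convergence of functions is uniform unless stated otherwise, and the constant $C$ may change from line to line.

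A schedule is \emph{admissible} if it is positive and increasing, with $\beta_t\to\infty$ and $\alpha_t\to0$. It is \emph{concave} if $(\alpha_t)$ is nonincreasing. In that case $\alpha_t\le\beta_t/t$, and $\beta_t\ge\beta_T/2$ for $t\ge T/2$.

The \emph{dual gap} and the \emph{slack} of $u\in C(X)$ are the nonnegative quantities
\[
J(u)=\int\max_x\big(u(x)-\bar c(x,y)\big)dq(y)-\langle u\rangle,\qquad s_u(x,y)=c(x,y)-u(x)-\min_{x'}\big(c(x',y)-u(x')\big).
\]
Thus $\Uu$ is the set of centered zeros of $J$. We write $s^\circ=s_{u^\circ}$. These definitions give
\begin{equation}\label{eq:slack}
\int\bar c\,d\gamma=\int s_u\,d\gamma+\int u\,d\gamma_X\qquad\text{for }u\in\Uu,\ \gamma\in\Gamma(\ast,q).
\end{equation}
For the entropic problem we use
\begin{align*}
\err(\beta)&=\int\bar c\,d\pi^*_\beta,& E(\beta)&=\min_{\gamma\in\Gamma(p,q)}\beta\int\bar c\,d\gamma+\KL(\gamma|p\otimes q),\\
L_\beta(f)&=\int\log Z\,dq-\langle f\rangle,& G_\beta(f)&=L_\beta(f)+E(\beta)=\KL(\pi^*_\beta|\pi[f,\beta])\ge0,
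\end{align*}
and we abbreviate $G_{\beta_t}$ as $G_t$. The \emph{entropic error} $\err(\beta)$ is nonincreasing and tends to $0$. Finally, $\Kk$ is the set of $u$ such that $|u(x)-u(x')|\le\max_y|c(x,y)-c(x',y)|$ for all $x,x'$. Its centered elements form a compact subset of the unit ball of $C(X)$, which contains $\Uu$ and every $u^*_\beta$. These facts and a few others are collected in App.~\ref{app:background}.

\section{Convergence of the potentials}\label{sec:selection}

\subsection{Selection by fast schedules}
We call an admissible schedule \emph{fast} if
\begin{equation}\label{eq:fast}
\err(\theta\beta_t)=o(\beta_t/t)\qquad\text{for every }\theta\in{]0,1[}.
\end{equation}
Since $\beta_t/t$ is essentially the average increment, this says that the entropic error is negligible compared to the relaxation error.

\begin{theorem}[Minimal variance selection]\label{thm:selection}
For any fast schedule and any initialization $f_1$, the potentials $(u_t)$ of Annealed Sinkhorn converge uniformly to $u^\circ$.
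\end{theorem}

Known bounds on $\err$ make the hypothesis explicit for admissible schedules:
\begin{itemize}
\item If $X$ and $Y$ are finite, $\err$ decays exponentially~\cite{CSM,Weed}, so it suffices that $\beta_t/\log t\to\infty$.
\item If $X,Y\subset\RR^d$ and $c$ is Lipschitz, then $\err(\beta)\le E(\beta)/\beta=O(\beta^{-1}\log\beta)$~\cite{Genevay}, so it suffices that $\beta_t/\sqrt{t\log t}\to\infty$. When $\err(\beta)=O(\beta^{-1})$, it suffices that $\beta_t/\sqrt t\to\infty$.
\item Every problem admits fast concave schedules, for instance $\alpha_t=\max\{t^{-1/2},\err(t^{1/4})^{1/2}\}$.
\end{itemize}

Here is the mechanism. As noted in~\cite{LB}, keeping $f_t$ fixed while the temperature changes multiplies the potential by $\beta_t/\beta_{t+1}$. Annealed Sinkhorn is thus a Halpern iteration~\cite{Halpern} anchored at $0$. Replacing $\log r$ by $r-1$ in~\eqref{eq:AS} turns it into a gradient step in $L^2(p)$ on
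\[
u\mapsto\beta_t^{-1}G_t(\beta_tu)+\tfrac12\alpha_{t+1}\|u\|^2.
\]
On $\Uu$, the first term pulls towards $u^*_{\beta_t}$ and the second towards $u^\circ$, and~\eqref{eq:fast} ensures that the second wins. Selection by a vanishing Tikhonov term is classical for gradient flows in Hilbert spaces~\cite{AC,CPS}, and we borrow from that theory the use of a squared distance as a Lyapunov function. Here we must also control the logarithm without any pointwise bound on $dp_t/dp$, and handle an objective that changes with $t$.

\begin{proof}
We apply Prop.~\ref{prop:criterion} below with $I=\iota_\Uu$ and $w=u^\circ$. If $u_t\to u\notin\Uu$ along a subsequence, then $u$ is centered by Lem.~\ref{lem:energy}, and $G_t(f_t)/\beta_t\to J(u)>0$ by Lem.~\ref{lem:background}(iii). Since $\alpha_t\to0$, (H1) holds.

For (H2), let $S$ be the first index with $\beta_S\ge\eta\beta_T/4$, so that $\beta_S\le\eta\beta_T/3$ for large $T$. Take the constant sequence $z_t=\beta_S(u^*_{\beta_S}-u^\circ)$, which satisfies $\|z_t\|_\infty\le2\beta_S$. By Lem.~\ref{lem:background}(iv) and~\eqref{eq:fast},
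\[
\sum_{t=S}^{T-1}G_t(\beta_tu^\circ+z_t)\le T\beta_T\,\err(\eta\beta_T/4)=o(\beta_T^2).\qedhere
\]
\end{proof}

\begin{remark}[Steepest descent]\label{rmk:descent}
For a centered $u$, Danskin's theorem shows that $\epsilon\mapsto\OT((1-\epsilon u)p,q)$ has right derivative $-\min_{v\in\Uu}\langle u,v\rangle$ at $0$. This equals $-\sigma^2$ for $u=u^\circ$, and is at least $-\sigma^2$ whenever $\|u\|=\sigma$. Hence fast annealing computes the steepest descent direction of the nonsmooth function $\OT(\cdot,q)$ in the Fisher--Rao geometry. The entropic limit $u^*$ can instead give an ascent direction, see Section~\ref{sec:log}.
\end{remark}

\subsection{An energy estimate}
Let $r_t=dp_t/dp$, $h_t=f_{t+1}-f_t=-\log r_t$ and $\psi(h)=e^{-h}-1+h$. We will use repeatedly that
\begin{equation}\label{eq:psi}
h_t=1-r_t+\psi(h_t),\qquad k_t\coloneqq\KL(p|p_t)=\langle h_t\rangle=\langle\psi(h_t)\rangle,\qquad\psi(h)\ge\frac{h^2}{2+|h|}.
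\end{equation}
The last inequality follows from $\psi(h)\ge h^2/2$ for $h\le0$, and from $e^{-h}\ge\frac{2-h}{2+h}$ for $h\ge0$.

Let $\Lambda(\alpha)=\log\langle e^{-\alpha u^\circ}\rangle$ and $p^\alpha=e^{-\alpha u^\circ-\Lambda(\alpha)}p$. By~\eqref{eq:slack} and Hoeffding's lemma, for $\alpha\ge0$ and $\gamma\in\Gamma(\ast,q)$,
\begin{equation}\label{eq:square}
\alpha\int\bar c\,d\gamma+\KL(\gamma_X|p)=\alpha\int s^\circ d\gamma+\KL(\gamma_X|p^\alpha)-\Lambda(\alpha)\ge-\frac{\alpha^2}8.
\end{equation}
We denote by $F_t(\gamma)$ the left-hand side for $\alpha=\alpha_t$. The next lemma inserts a dual quantity into the descent inequality of~\cite[Lem.~2.2]{Chizat}.

\begin{lemma}[Energy estimate]\label{lem:energy}
Let $\ell_t=L_{\beta_t}(f_t)$. For any positive nondecreasing schedule,
\begin{gather}
F_{t+1}(\pi_{t+1})\le\ell_t-\ell_{t+1}-k_t\le F_{t+1}(\pi_t),\label{eq:sandwich}\\
\sum_{t<T}k_t\le\ell_1+E(\beta_T)+\frac18\sum_{t\le T}\alpha_t^2.\label{eq:energy}
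\end{gather}
If the schedule is admissible, then $\sum_{t<T}k_t=o(\beta_T)$, the sequence $(u_t)$ is relatively compact in $C(X)$, and its accumulation points are centered.
\end{lemma}
\begin{proof}
Put $m_t=\ell_t-\ell_{t+1}-k_t$ and let $Z_t$ be the normalizer of $\pi_t$. Then $m_t=\int\log(Z_t/Z_{t+1})dq$, so for any $\gamma\in\Gamma(\ast,q)$,
\[
\int\log\frac{d\pi_{t+1}}{d\pi_t}\,d\gamma=\int h_t\,d\gamma_X-\alpha_{t+1}\int\bar c\,d\gamma+m_t.
\]
For $\gamma=\pi_t$ the left-hand side is nonpositive, which gives $m_t\le F_{t+1}(\pi_t)$. For $\gamma=\pi_{t+1}$, the data processing inequality bounds it below by $\KL(p_{t+1}|p_t)=\KL(p_{t+1}|p)+\int h_t\,dp_{t+1}$, which gives $m_t\ge F_{t+1}(\pi_{t+1})$. Summing this inequality and using~\eqref{eq:square} and $\ell_T\ge-E(\beta_T)$ yields~\eqref{eq:energy}.

For an admissible schedule, the right-hand side of~\eqref{eq:energy} is $o(\beta_T)$. Hence $\langle u_T\rangle=(\langle f_1\rangle+\sum_{t<T}k_t)/\beta_T\to0$. Moreover $u_t\in\Kk$ for $t\ge2$ by Lem.~\ref{lem:background}(i), and compactness follows.
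\end{proof}

\subsection{A selection criterion}
The following criterion has the form of a $\Gamma$-convergence statement, with recovery sequences replaced by curves of small variation.

\begin{proposition}[Selection criterion]\label{prop:criterion}
Consider an admissible schedule. Let $I$ be a convex function from the centered elements of $C(X)$ to $[0,+\infty]$, and let $w$ minimize $I+\frac12\|\cdot\|^2$, with $I(w)<\infty$. Assume the following.
\begin{itemize}
\item[(H1)] If $u_t\to u$ along a subsequence, then $\liminf G_t(f_t)/(\alpha_{t+1}\beta_t)\ge I(u)$ along it.
\item[(H2)] For every $\eta\in{]0,\frac12[}$ and all large $T$, there exist $1\le S<T$ and $z_S,\dots,z_T\in C(X)$ with
\[
\beta_S+\|z_S\|_\infty+\sum_{t=S}^{T-1}\|z_{t+1}-z_t\|_\infty\le\eta\beta_T,\qquad\sum_{t=S}^{T-1}G_t(\beta_tw+z_t)\le\big(\tfrac12I(w)+\eta\big)\beta_T^2.
\]
\end{itemize}
Then $u_t\to w$ uniformly. If moreover $I(w)=0$ and the schedule is concave, then
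\begin{equation}\label{eq:average-gap}
\sum_{T/2\le t<T}G_t(f_t)=o(\beta_T^2).
\end{equation}
\end{proposition}
\begin{proof}
In this proof $C$ does not depend on $\eta$ or $T$. Let $g_t=\beta_tw+z_t$ and $d_t=f_t-g_t$. Since $(u_t)$ is bounded, we have $\|d_S\|\le C\eta\beta_T$, and all the $d_t$ and $h_t$ that appear below are bounded by $C\beta_T$ in uniform norm. Expanding the squared norm of $d_{t+1}+(z_{t+1}-z_t)=d_t+h_t-\alpha_{t+1}w$ gives
\[
\tfrac12\|d_{t+1}\|^2\le\tfrac12\|d_t\|^2+\langle h_t,d_t\rangle+\|h_t\|^2-\alpha_{t+1}\langle w,d_t\rangle+C\alpha_{t+1}^2+C\beta_T\|z_{t+1}-z_t\|_\infty.
\]
By~\eqref{eq:psi} and the convexity inequality of Lem.~\ref{lem:background}(ii),
\[
\langle h_t,d_t\rangle+\|h_t\|^2\le\langle r_t-1,g_t-f_t\rangle+C\beta_Tk_t\le G_t(g_t)-G_t(f_t)+C\beta_Tk_t.
\]
Also $\langle w,d_t\rangle\ge\beta_t\langle w,u_t-w\rangle-C\eta\beta_T$. We sum over $t$ and use (H2) and Lem.~\ref{lem:energy} to obtain
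\begin{equation}\label{eq:master}
\tfrac12\|d_T\|^2+\sum_{t=S}^{T-1}\Big[G_t(f_t)+\alpha_{t+1}\beta_t\langle w,u_t-w\rangle\Big]\le\big(\tfrac12I(w)+C\eta+o(1)\big)\beta_T^2.
\end{equation}

The optimality of $w$ gives $I(u)+\langle w,u-w\rangle\ge I(w)$ for every centered $u$. By (H1) and the compactness of $(u_t)$, the bracket in~\eqref{eq:master} is therefore at least $\alpha_{t+1}\beta_t(I(w)-\epsilon_t)$ for some sequence $\epsilon_t\to0$. Since
\[
\sum_{t=S}^{T-1}\alpha_{t+1}\beta_t=\tfrac12(\beta_T^2-\beta_S^2)+o(\beta_T^2),
\]
it follows that $\|d_T\|^2\le(C\eta+o(1))\beta_T^2$. As $\|u_T-w\|\le\|d_T\|/\beta_T+\eta$ and $\eta$ is arbitrary, $u_T\to w$ in $L^2(p)$. The convergence is uniform by compactness, because $p$ has full support.

Finally, now that $u_t\to w$, the inner products in~\eqref{eq:master} contribute $o(\beta_T^2)$. For a concave schedule we have $S<T/2$. If $I(w)=0$, the sum in~\eqref{eq:average-gap} is thus at most $(C\eta+o(1))\beta_T^2$ for every $\eta$.
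\end{proof}

\section{The relaxation error of the iterates}\label{sec:relaxation}
Fix $\varphi\in C(X)$ and let $\pi^{\mathrm{ref}}=(e^\varphi p)\otimes q$. The regularization path is
\begin{equation}\label{eq:reg}
\pi_t^\reg\coloneqq\operatorname*{arg\,min}_{\gamma\in\Gamma(\ast,q)}\int c\,d\gamma+\frac1{\alpha_t}\KL(\gamma_X|p)+\frac1{\beta_t}\KL(\gamma|\pi^{\mathrm{ref}}),
\end{equation}
and $p_t^\reg$ denotes its first marginal. On finite spaces, taking $e^\varphi p$ uniform gives the path of~\cite{Chizat}, where $\|p_t-p_t^\reg\|_1$ is found experimentally to be much smaller than $\|p_t-p\|_1$. We now prove this and identify the common leading term.

\begin{theorem}[Exact relaxation error]\label{thm:relaxation}
Consider a fast concave schedule such that $t\alpha_t/\beta_t\to\kappa>0$. Then
\[
\|p_t-(1-\alpha_tu^\circ)p\|_1=o(\alpha_t),\qquad\int c\,d\pi_t=\OT(p,q)-\alpha_t\sigma^2+o(\alpha_t),
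\]
and $\|p_t-p_t^\reg\|_1=o(\alpha_t)$.
\end{theorem}

In particular $\|p_t-p\|_1/\alpha_t\to\langle|u^\circ|\rangle$. The relaxation error of the algorithm is therefore of order exactly $\alpha_t$, unless constant functions are Kantorovich potentials, in which case it is $o(\alpha_t)$.

\begin{proof}
Let $\Phi_t=F_t(\pi_t)$. We claim that
\begin{equation}\label{eq:claim}
\limsup_{T\to\infty}\Phi_T/\alpha_T^2\le-\sigma^2/2.
\end{equation}
Since $\Lambda(\alpha)=\alpha^2\sigma^2/2+O(\alpha^3)$, the claim and~\eqref{eq:square} give $\int s^\circ d\pi_T=o(\alpha_T)$ and $\KL(p_T|p^{\alpha_T})=o(\alpha_T^2)$. The first assertion then follows from Pinsker's inequality, the second from~\eqref{eq:slack}, and the third from Lem.~\ref{lem:reg} below. It remains to prove~\eqref{eq:claim}.

\textbf{A good iterate close to $T$.} Fix $\delta\in{]0,\frac14[}$. The proof of Thm.~\ref{thm:selection} shows that~\eqref{eq:average-gap} applies. Hence there is an integer $S\in[(1-2\delta)T,(1-\delta)T]$ with $G_S(f_S)=o(\beta_T^2/T)$. Let $N=T-S$ and $\varrho=\alpha_S/\alpha_T$. The assumptions on the schedule give $1\le\varrho\le(1-2\delta)^{-1}+o(1)$. By~\eqref{eq:E} and~\eqref{eq:fast},
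\[
\ell_S-\ell_T\le G_S(f_S)+E(\beta_T)-E(\beta_S)\le G_S(f_S)+\beta_T\err(\beta_T/2)=o(N\alpha_T^2).
\]
Let $\bar\alpha=(\beta_T-\beta_S)/N\in[\alpha_T,\alpha_S]$. By Thm.~\ref{thm:selection}, the average of $h_S,\dots,h_{T-1}$ is $(f_T-f_S)/N=\bar\alpha u^\circ+o(\alpha_T)$, uniformly on $X$. Convexity of $\psi$ then gives
\[
\frac1N\sum_{t=S}^{T-1}k_t\ge\Big\langle\psi\Big(\frac{f_T-f_S}N\Big)\Big\rangle\ge\Big(\frac{\sigma^2}2-o(1)\Big)\alpha_T^2.
\]
Averaging the first inequality of~\eqref{eq:sandwich}, we find $t_0\in\{S+1,\dots,T\}$ with $\Phi_{t_0}\le(-\sigma^2/2+o(1))\alpha_T^2$.

\textbf{Propagation to time $T$.} For $t\ge S$, let $y_t=\Phi_t+\alpha_S^2/2$, which is nonnegative by~\eqref{eq:square}. Applying~\eqref{eq:square} with $\alpha=2\alpha_t$ gives $-\alpha_t\int\bar c\,d\pi_t\le y_t$. Since $\Phi_{t+1}\le F_{t+1}(\pi_t)$ by~\eqref{eq:sandwich},
\[
y_{t+1}\le y_t-(\alpha_t-\alpha_{t+1})\int\bar c\,d\pi_t\le\Big(2-\frac{\alpha_{t+1}}{\alpha_t}\Big)y_t\le\frac{\alpha_t}{\alpha_{t+1}}\,y_t.
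\]
Hence $y_T\le\varrho\,y_{t_0}$, and so $\Phi_T/\alpha_T^2\le-\sigma^2/2+(\varrho^3-\varrho^2)/2+o(1)$. Letting $T\to\infty$ and then $\delta\to0$ proves~\eqref{eq:claim}.
\end{proof}

\begin{lemma}\label{lem:reg}
Under the assumptions of Thm.~\ref{thm:relaxation}, $p_t^\reg=e^{-\alpha_tv_t}p$ with $v_t\to u^\circ$.
\end{lemma}
\begin{proof}
We write $\alpha,\beta$ for $\alpha_t,\beta_t$. Let $\Ss_\beta$ be the Sinkhorn map of Lem.~\ref{lem:background}(i). The map $v\mapsto(\Ss_\beta(\beta v+\varphi)-\varphi)/(\alpha+\beta)$ is a contraction of $C(X)$. Let $v_t$ be its fixed point and $f=\beta v_t+\varphi$. Then $\pi[f,\beta]$ has first marginal $e^{-\alpha v_t}p$. The first variation of the convex objective~\eqref{eq:reg} at this plan depends on $y$ only, so this plan is $\pi_t^\reg$.

Since $(\alpha+\beta)v_t+\varphi\in\beta\Kk$ and $\langle e^{-\alpha v_t}\rangle=1$, the sequence $(v_t)$ is relatively compact, and any accumulation point $v$ is a centered element of $\Kk$. For $\theta\in{]0,1[}$, let $g=\theta\beta u^*_{\theta\beta}+(1-\theta)\beta u^\circ$. Parts (ii) and (iv) of Lem.~\ref{lem:background} give
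\[
G_\beta(f)+\langle e^{-\alpha v_t}-1,g-f\rangle\le\beta\,\err(\theta\beta)=o(\alpha\beta).
\]
Dividing by $\alpha\beta$ along a subsequence converging to $v$, we get
\[
\limsup\frac{G_\beta(f)}{\alpha\beta}+\langle v,v-u^\circ\rangle\le2\theta.
\]
Thus $G_\beta(f)/\beta\to0$, so $v\in\Uu$ by Lem.~\ref{lem:background}(iii). Letting $\theta\to0$ gives $\|v\|\le\|u^\circ\|$, hence $v=u^\circ$.
\end{proof}

\section{The case of finite problems}\label{sec:finite}
In this section $X$ and $Y$ are finite, and $p_{\min}=\min_xp(x)$.

\subsection{Convergence rate of the potentials}
A combinatorial argument gives a quantitative form of Thm.~\ref{thm:selection}.

\begin{theorem}[Convergence rate]\label{thm:rate}
There is a constant $C$, depending only on $p$ and $q$, such that for any positive nondecreasing schedule and any $T\ge2$,
\[
\|u_T-u^\circ\|_\infty\le\frac{C\,R}{\beta_T}\qquad\text{where}\qquad R=\log T+\sum_{t\le T}\alpha_t^2+\beta_1+\|f_1\|_\infty.
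\]
In particular, for $\beta_t=\beta_0(1+t)^\kappa$ with $\kappa\in{]0,1[}$, we have $\|u_t-u^\circ\|_\infty=O(t^{-\kappa}\log t+t^{\kappa-1})$.
\end{theorem}

Up to a logarithm, the distance to $u^\circ$ obeys the trade-off found in~\cite[Thm.~3.2]{Chizat} for the cost of the regularization path. No gap or nondegeneracy assumption on $c$ is needed. The term $\log T$ cannot be replaced by $o(\log T)$, as the example in Section~\ref{sec:log} shows.

\begin{proof}
Let $z_t=f_t-\beta_tu^\circ$. Since $\ell_1\le\beta_1+2\|f_1\|_\infty$ and $E\le\log|X|$, \eqref{eq:energy} gives $\sum_{t<T}k_t\le CR$. By~\eqref{eq:psi}, $\|h_t\|_\infty\le2+k_t/p_{\min}$. Hence $\|z_{t+1}-z_t\|_\infty\le C_1R$ for $t<T$, with $C_1$ depending only on $p$.

\textbf{Separated level sets barely rise.} Let $\delta$ be the smallest positive value of $q(B)-p(A)$ over $A\subset X$ and $B\subset Y$. Suppose that a nonempty proper subset $A\subset X$ satisfies
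\begin{equation}\label{eq:separated}
\min_Az_t-\max_{A^c}z_t\ge\log(T/p_{\min}).
\end{equation}
We claim that
\begin{equation}\label{eq:level}
\langle z_{t+1}-z_t,\ind_A\rangle\le\xi_t\coloneqq\frac1T+k_t+\frac{\alpha_{t+1}^2}\delta.
\end{equation}
Let $B$ be the set of $y$ such that $s^\circ(x,y)=0$ for some $x\in A$. The conditional law of $\pi_t$ given $y$ is proportional to $p(x)e^{z_t(x)-\beta_ts^\circ(x,y)}$. For $y\in B$, it gives mass at most $1/T$ to $A^c$ by~\eqref{eq:separated}. Hence $p_t(A)\ge q(B)-1/T$, and by~\eqref{eq:psi},
\[
\langle z_{t+1}-z_t,\ind_A\rangle\le\frac1T+k_t+\big\{p(A)-q(B)-\alpha_{t+1}\langle u^\circ,\ind_A\rangle\big\}.
\]
For small $\epsilon>0$ we have $J(u^\circ+\epsilon\ind_A)=\epsilon(q(B)-p(A))$, so $q(B)\ge p(A)$. If the inequality is strict, the term in braces is at most $\alpha_{t+1}-\delta\le\alpha_{t+1}^2/\delta$. Otherwise $u^\circ+\epsilon(\ind_A-p(A))\in\Uu$. The minimality of $u^\circ$ then gives $\langle u^\circ,\ind_A\rangle\ge0$, and the term in braces is nonpositive. This proves~\eqref{eq:level}, which also holds trivially for $A=\emptyset$ and $A=X$.

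\textbf{A Lyapunov function.} Let $M=(\log(T/p_{\min})+2C_1R)/(2p_{\min})\le CR$ and
\[
\Psi(z)=\max_{A\subset X}\big\{\langle z,\ind_A\rangle-Mp(A)p(A^c)\big\}.
\]
Let $A$ attain the maximum for $z_{t+1}$, with $t<T$. Comparing with $A\setminus\{x\}$ for $x\in A$, and with $A\cup\{x'\}$ for $x'\notin A$, gives
\[
z_{t+1}(x)\ge M\big(1-2p(A)+p(x)\big),\qquad z_{t+1}(x')\le M\big(1-2p(A)-p(x')\big).
\]
Thus $z_{t+1}(x)-z_{t+1}(x')\ge2Mp_{\min}$, so either $A\in\{\emptyset,X\}$ or $A$ satisfies~\eqref{eq:separated}. In both cases~\eqref{eq:level} yields $\Psi(z_{t+1})\le\Psi(z_t)+\xi_t$. Summing, we obtain $\Psi(z_T)\le CR$, and taking singletons for $A$ gives $\max z_T\le CR$. Since $\langle z_T\rangle\ge\langle f_1\rangle\ge-R$, we also have $\min z_T\ge-CR$.
\end{proof}

\subsection{Logarithmic schedules}\label{sec:log}
Let $u^*=\lim_{\beta\to\infty}u^*_\beta$ and $s^*=s_{u^*}$. For $\tau\in[0,+\infty]$, define
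\[
\Uu_\tau\coloneqq\big\{u\in\Uu\;:\;s_u\ge\min\{s^*,\tau\}\text{ on }X\times Y\big\}.
\]
The map $u\mapsto s_u$ is affine on $\Uu$, so these are nested compact convex sets. They all contain $u^*$, and $\Uu_0=\Uu$.

\begin{theorem}[Phase diagram for finite problems]\label{thm:log}
Consider a concave admissible schedule such that $\log t/\beta_t\to\tau\in[0,+\infty]$. Then $(u_t)$ converges to the element of minimal variance of $\Uu_\tau$. This element is $u^*$ when $\tau\ge\max s^*$.
\end{theorem}

Intuitively, a pair $(x,y)$ with slack $s$ carries a mass of order $e^{-\beta_ts}\approx t^{-s/\tau}$. This mass is summable in $t$ when $s>\tau$, so the algorithm only has time to equilibrate the slacks below $\tau$. A similar summability threshold governs simulated annealing~\cite{Hajek}.

For example, let $p$ and $q$ be uniform on two points and $c=\left(\begin{smallmatrix}0&a\\b&0\end{smallmatrix}\right)$ with $0<a<b\le1$. In the variable $\zeta=u(1)-u(2)$, the set $\Uu$ is $[-b,a]$, the off-diagonal slacks are $a-\zeta$ and $b+\zeta$, and $u^*$ makes them equal. The theorem gives
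\[
\lim_{t\to\infty}\big(u_t(1)-u_t(2)\big)=
\begin{cases}
0&\text{if }\tau\le a,\\
a-\tau&\text{if }a\le\tau\le(a+b)/2,\\
(a-b)/2&\text{if }\tau\ge(a+b)/2.
\end{cases}
\]
So for every $\tau>0$ there is a problem on which the limit is not $u^\circ$. Here $\min_{v\in\Uu}\langle u^*,v\rangle<0$, so $u^*$ gives an ascent direction in the sense of Rmk.~\ref{rmk:descent}.

\begin{proof}
The case $\tau=0$ follows from Thm.~\ref{thm:rate}, so let $\tau>0$. The ratio of $\pi[\beta u,\beta](x,y)$ to $e^{-\beta s_u(x,y)}$ is bounded above and below by positive constants. Therefore
\begin{equation}\label{eq:LDP}
-\beta^{-1}\log\pi[\beta u',\beta](x,y)\to s_u(x,y)\qquad\text{as }\beta\to\infty\text{ and }u'\to u.
\end{equation}

\textbf{Small slacks are rigid.} We first show that any $u\in\Uu_\tau$ satisfies $s_u=s^*$ on $\{s^*\le\tau\}$. The difference $D=s_u-s^*$ is nonnegative on this set, and $\int D\,d\pi^*_\beta=0$ by~\eqref{eq:slack}. If $D$ were positive at some pair of this set, then by~\eqref{eq:LDP} this pair would outweigh all the pairs with $s^*>\tau$ for large $\beta$, a contradiction. In particular, for $\tau\ge\max s^*$ we get $s_u=s^*$ everywhere, so $\Uu_\tau=\{u^*\}$.

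We now apply Prop.~\ref{prop:criterion} with $I=\iota_{\Uu_\tau}$ and $w$ the element of minimal variance of $\Uu_\tau$.

\textbf{Proof of (H1).} Suppose that along a subsequence $u_t\to u$ and $G_t(f_t)\le C\alpha_{t+1}\beta_t$. We must show that $u\in\Uu_\tau$. Lem.~\ref{lem:background}(iii) gives $u\in\Uu$. Since $G_t(f_t)=\KL(\pi^*_{\beta_t}|\pi_t)$ dominates the squared Hellinger distance and $\alpha_{t+1}\le\beta_t/t$,
\[
\pi_t(x,y)\le2\pi^*_{\beta_t}(x,y)+2C\beta_t^2/t.
\]
Applying $-\beta_t^{-1}\log$ and using~\eqref{eq:LDP} gives $s_u\ge\min\{s^*,\tau\}$.

\textbf{Proof of (H2).} Let $\epsilon=\eta/4$, $v=(1-\epsilon)(w-u^*)$ and $D=s_{u^*+v}-s^*$. By rigidity, $D=0$ on $\{s^*\le\tau\}$. Elsewhere $s^*+D=(1-\epsilon)s_w+\epsilon s^*>\tau$. The function $D(x,y)+v(x)$ depends only on $y$, and it has zero mean under $q$ because $\int D\,d\pi^*_\beta=0=\langle v\rangle$. Hence
\[
G_\beta(\beta u^*_\beta+\beta v)=\int\log\Big(\int e^{-\beta D(x,y)}\pi^*_\beta(dx|y)\Big)dq(y)\le\int(e^{-\beta D}-1)\,d\pi^*_\beta\le\int_{\{D\ne0\}}e^{-\beta D}d\pi^*_\beta.
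\]
If $D\equiv0$ this vanishes. Otherwise $\tau<\infty$, and by~\eqref{eq:LDP} it is $O(e^{-\beta\tau'})$ for some $\tau'>\tau$, which is summable along $\beta=\beta_t$. We take $S=1$ and
\[
z_t=\beta_t(u^*_{\beta_t}+v-w)=\beta_t(u^*_{\beta_t}-u^*)+\epsilon\beta_t(u^*-w),
\]
so that $\sum_tG_t(\beta_tw+z_t)<\infty$. Up to time $T$, the second term of $z_t$ has total variation at most $2\epsilon\beta_T$. The first has total variation at most
\[
\sum_{t<T}\alpha_{t+1}\|u^*_{\beta_t}-u^*\|_\infty+\sum_{t<T}\beta_{t+1}\|u^*_{\beta_{t+1}}-u^*_{\beta_t}\|_\infty,
\]
which is $o(\beta_T)$ by Lem.~\ref{lem:length} and Kronecker's lemma. This proves (H2).
\end{proof}

\section{The case of a distance cost}\label{sec:circle}
On infinite spaces the entropic error typically decays polynomially, and the transition can move to polynomial schedules. Let $X=Y=\RR/\mathbb Z$, let $p=q$ be the Lebesgue measure, and let
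\[
c(x,y)=\mathrm{dist}(x,y)+V(x),
\]
where $V$ is centered, nonzero and $1$-Lipschitz. Up to a constant, this is the cost of moving the graph of $V$ onto a horizontal circle below it for the $\ell_1$ distance. We have $\OT(p,q)=0$ and $J(0)=0$, so $u^\circ=0$. By rotation invariance, $u^*_\beta=V$ for every $\beta$. Define
\[
Q(\phi)\coloneqq-\int_0^1\log\big(1-\phi'(x)^2\big)dx
\]
if $\phi$ is $1$-Lipschitz, and $Q(\phi)=+\infty$ otherwise. This function is convex and lower semicontinuous on $C(X)$.

\begin{theorem}[Transition at the square-root schedule]\label{thm:circle}
Consider an admissible schedule such that $\alpha_t\beta_t\to\lambda\in[0,+\infty]$. Then $(u_t)$ converges uniformly. The limit is $V$ if $\lambda=0$, and $u^\circ=0$ if $\lambda=+\infty$. Otherwise it is the unique centered minimizer $w_\lambda$ of
\[
u\mapsto Q(u-V)+\frac\lambda2\|u\|^2.
\]
Moreover $w_\lambda\notin\{0,V\}$, and $\|w_\lambda\|\to0$ as $\lambda\to\infty$.
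\end{theorem}

For $\beta_t=\beta_0(1+t)^\kappa$ with $\kappa\in{]0,1[}$, the algorithm thus selects the entropic potential if $\kappa<\frac12$ and the minimal one if $\kappa>\frac12$. At the exponent $\kappa=\frac12$ advocated in~\cite{Chizat}, we have $\lambda=\beta_0^2/2$ and the limit depends on $\beta_0$. Refined $\Gamma$-limits for the distance cost were computed in~\cite{DML} to select \emph{plans}. The one below concerns the dual problem.

\begin{proof}
Let $\nu_\beta$ be the probability measure on $[-\beta/2,\beta/2]$ with density proportional to $e^{-|z|}$. A change of variables gives $\err(\beta)=\beta^{-1}\int|z|\,d\nu_\beta\le\beta^{-1}$ and
\[
Q_\beta(\phi)\coloneqq G_\beta(\beta V+\beta\phi)=\int_0^1\log\Big(\int e^{\beta(\phi(y+z/\beta)-\phi(y))}d\nu_\beta(z)\Big)dy.
\]

\textbf{The limit of $Q_\beta$.} The integral $\frac12\int_\RR e^{az-|z|}dz$ equals $(1-a^2)^{-1}$ for $|a|<1$, and $+\infty$ otherwise. If $\phi$ has Lipschitz constant less than $1$, it is differentiable almost everywhere, and dominated convergence gives $Q_\beta(\phi)\to Q(\phi)$.

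Now let $\phi_n\to\phi$ uniformly and $b_n\to\infty$, and let $\rho$ be a smooth probability density on the circle. Since $Q_\beta$ is convex, continuous and rotation invariant, $Q_{b_n}(\phi_n)\ge Q_{b_n}(\phi_n*\rho)$. The functions $\phi_n*\rho$ converge in $C^2$, so the exponent in $Q_{b_n}(\phi_n*\rho)$ tends pointwise to $z\,(\phi*\rho)'(y)$. The logarithm is bounded below uniformly in $n$ and $y$, by Jensen's inequality. Two applications of Fatou's lemma give $\liminf Q_{b_n}(\phi_n)\ge Q(\phi*\rho)$. Letting $\rho$ tend to a Dirac mass, we obtain
\begin{equation}\label{eq:liminf}
\liminf_{n\to\infty}Q_{b_n}(\phi_n)\ge Q(\phi).
\end{equation}

\textbf{The three regimes.} The assumption implies $\alpha_{t+1}\beta_t\to\lambda$ and $\beta_t^2/(2t)\to\lambda$. If $\lambda=\infty$, the schedule is fast and Thm.~\ref{thm:selection} applies. If $\lambda=0$, we use Prop.~\ref{prop:criterion} with $I=\iota_{\{V\}}$. Then (H1) follows from~\eqref{eq:liminf}, since $Q$ vanishes only on constants, and (H2) holds with $S=1$ and $z_t=0$.

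If $0<\lambda<\infty$, we take $I(u)=Q(u-V)/\lambda$. The minimizer $w_\lambda=V+\phi$ exists by compactness and is unique by strict convexity. Again (H1) follows from~\eqref{eq:liminf}. For (H2), take $S=1$ and $z_t=-\epsilon\beta_t\phi$ with $\epsilon=\eta/2$. Then
\[
\sum_{t<T}G_t(\beta_tw_\lambda+z_t)=\sum_{t<T}Q_{\beta_t}((1-\epsilon)\phi)\le T\big(Q(\phi)+o(1)\big)=\big(\tfrac12I(w_\lambda)+o(1)\big)\beta_T^2.
\]

\textbf{Dependence on $\lambda$.} At $u=\theta V$ with $\theta\in[0,1]$, the objective equals $Q((1-\theta)V)+\frac\lambda2\theta^2\|V\|^2$. Near $\theta=1$ the first term is $O((1-\theta)^2)$, so $V$ is not a minimizer. The point $0$ is not a minimizer either: this is clear if $Q(V)=\infty$, and otherwise it follows from $Q((1-\theta)V)\le(1-\theta)Q(V)$ and $Q(V)>0$. Finally, comparison with $\theta V$ gives $\limsup_{\lambda\to\infty}\|w_\lambda\|\le\theta\|V\|$ for every $\theta\in{]0,1]}$.
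\end{proof}

\section{Conclusion}
The relaxation induced by annealing acts on the dual problem as a vanishing ridge penalty. When it dominates the entropic error, Annealed Sinkhorn converges to the Kantorovich potential of minimal variance, and this potential is the leading coefficient of its marginal error. The two schedules singled out in earlier work, $\log t$ and $\sqrt t$, are the thresholds at which this selection sets in, for finite problems and for our distance cost respectively.

Several questions remain. When~\eqref{eq:fast} fails on an infinite space, we have identified the limit only in the example of Section~\ref{sec:circle}. We have not optimized the dependence of Thm.~\ref{thm:rate} on the marginals. Finally, the debiased and potential-preserving variants~\cite{Chizat,LB} are designed to cancel the ridge term, and our results do not say which potentials they select.

\appendix
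\section{Background on the dual problems}\label{app:background}
Fix an optimal plan. By~\eqref{eq:slack}, the slack of any $u\in\Uu$ vanishes on its support, which projects onto both $X$ and $Y$. So for each $x$ there is $y$ with $s_u(x,y)=0\le s_u(x',y)$ for all $x'$, which gives $\Uu\subset\Kk$. Likewise, for each $y$, the minimum in the definition of $s_u$ is attained at a point that does not depend on $u\in\Uu$. Hence $u\mapsto s_u$ is affine on $\Uu$.

We use two standard facts about entropic OT with a continuous cost, see e.g.~\cite{NW}. First, $\pi^*_\beta=\pi[\beta u^*_\beta,\beta]$, where $u^*_\beta$ is the unique centered continuous function for which this plan has first marginal $p$. Second, the entropic value converges to $\OT(p,q)$, that is, $E(\beta)=o(\beta)$.

As a minimum of nondecreasing affine functions, $E$ is concave and nondecreasing, with supergradient $\err(\beta)$ at $\beta$. Thus $\err$ is nonincreasing, $0\le\err(\beta)\le E(\beta)/\beta$, and
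\begin{equation}\label{eq:E}
E(\beta)-E(B)\le(\beta-B)\,\err(B)\qquad\text{for }0<B\le\beta.
\end{equation}
If $X$ is finite, testing with an optimal plan gives $E(\beta)\le\log|X|$.

\begin{lemma}\label{lem:background}
For $f\in C(X)$ and $\beta>0$, let $r$ be the density with respect to $p$ of the first marginal of $\pi[f,\beta]$.
\begin{itemize}
\item[(i)] The map $\Ss_\beta(f)\coloneqq f-\log r$ takes values in $\beta\Kk$ and is $1$-Lipschitz for $\|\cdot\|_\infty$. In particular $u^*_\beta\in\Kk$.
\item[(ii)] $G_\beta(g)\ge G_\beta(f)+\langle r-1,g-f\rangle$ for all $g\in C(X)$.
\item[(iii)] If $\beta\to\infty$ and $u'\to u$ uniformly, then $G_\beta(\beta u')/\beta\to J(u)$.
\item[(iv)] If $u\in\Uu$ and $0<B\le\beta$, then $G_\beta\big(Bu^*_B+(\beta-B)u\big)\le\beta\,\err(B)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) We have $\Ss_\beta(f)(x)=-\log\int e^{-\beta\bar c(x,y)}Z(y)^{-1}dq(y)$, which belongs to $\beta\Kk$. This map preserves order and commutes with the addition of constants, so it is $1$-Lipschitz. It fixes $\beta u^*_\beta$.

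(ii) The ratio of the normalizers of $g$ and $f$ at $y$ is $\int e^{g-f}\pi[f,\beta](dx|y)$. Apply Jensen's inequality to its logarithm and integrate in $y$.

(iii) Since $p$ has full support, the normalizer of $\beta u'$ satisfies $\beta^{-1}\log Z(y)\to\max_x(u(x)-\bar c(x,y))$ boundedly. Moreover $E(\beta)/\beta\to0$.

(iv) Bounding $(\beta-B)(u-\bar c)$ by its maximum over $x$ inside the normalizer gives
\[
L_\beta\big(Bu^*_B+(\beta-B)u\big)\le L_B(Bu^*_B)+(\beta-B)J(u)=-E(B).
\]
Add $E(\beta)$ and use~\eqref{eq:E}.
\end{proof}

The last lemma complements the convergence result of~\cite{CSM} with the bound on the variation used in Section~\ref{sec:log}.

\begin{lemma}\label{lem:length}
If $X$ and $Y$ are finite, then $u^*_\beta$ converges to some $u^*\in\Uu$, and $\sum_t\|u^*_{\beta_{t+1}}-u^*_{\beta_t}\|_\infty<\infty$ for every admissible schedule.
\end{lemma}
\begin{proof}
The graph of $\beta\mapsto u^*_\beta$ is described by finitely many equations built from field operations and exponentials. It is thus definable in the real exponential field, which is o-minimal~\cite{Wilkie}. In an o-minimal structure, a definable real function of one variable is monotone near $+\infty$~\cite[Chap.~3]{vdD}. Each coordinate of $u^*_\beta$ is therefore bounded and eventually monotone, which gives both convergence and summability. The limit belongs to $\Uu$ by Lem.~\ref{lem:background}(iii).
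\end{proof}

\end{document}
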